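# The Size of Every Pareto Front and the Exact Cost of Linear Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto fronts of $n$ independent points under two criteria, at the large depths from which Pareto depth analysis (PDA) computes its anomaly score. For any smooth positive density we determine the number and distribution of the points on every individual front. This proves the continuum limit conjectured by Abbasi, Calder and Oberman. For uniform points we then determine what is lost by using linear combinations of the criteria. They reach a fraction asymptotic to $\kappa(k/2)^{-2/3}$ of the $k$th front, where $\kappa$ is an explicit constant of the Airy process. Discarding all the other points raises the depth of a test point from about $k$ by an amount of order $k^{2/3}$, and we find the limit law of this increase.

## 1 Introduction

Anomaly detection under several dissimilarity criteria requires a way of combining them. Hsiao, Xu, Calder and Hero [1] proposed to sort the vectors of dissimilarities into successive Pareto fronts, and to score a test sample by the depths of the fronts that it reaches. They supported the method with two theorems for independent points. The first expresses the size of the first front as a surface integral. The second shows that, for uniform points in a square, linear combinations of the criteria find between $1/2$ and $5/6$ of that front. They argued that the missed points inflate the anomaly score, and later [2] that this effect propagates to deeper fronts.

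A typical point, however, has depth of order $\sqrt n$. A front at that depth is a microscopically thin curve whose position depends on all the fronts before it. Results on the first front do not tell us how large it is, how much of it scalarization misses, or whether the missed points matter.

In this paper we answer these three questions for two criteria. Every deep front obeys the surface integral formula of [1], with a different constant. For uniform points, the part of a front that scalarization reaches obeys a law of large numbers governed by the concave majorant of the parabolic Airy process. The same majorant gives the limit law of the score inflation. Scalarization misses almost all of a deep front, and yet the relative error in the score tends to zero.

Section 2 reviews earlier work. Section 3 states the results on fronts, and Section 4 the result on scores. The proofs are in the appendices.

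## 2 Related work

The size of the first front was studied by Barndorff-Nielsen and Sobel [5], and the convex hull of points in a polygon by Rényi and Sulanke [6]. The scalarization bounds of [1] were extended to more criteria in [2], again for the first front. He, Nguyen and Zeh [7] bound the expected size of the $k$th front. Valtr's theorem on convex position [8] implies that scalarization reaches $O(n^{1/3})$ points of any front.

The macroscopic location of deep fronts is known from Deuschel and Zeitouni [9] and Calder, Esedoḡlu and Hero [4]. This determines the total size of $\varepsilon\sqrt n$ consecutive fronts; compare the discussion of pile sizes in patience sorting in [10]. Abbasi, Calder and Oberman [3] derived a transport equation for individual fronts heuristically, tested it numerically, and left its proof open. Our proof uses the Burke theorem of Cator and Groeneboom [11] and the path-crossing comparison of Cator and Pimentel [12].

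For scalarization, the closest analogue is Groeneboom's count of the vertices of the concave majorant of Brownian motion with parabolic drift [13]. We use the fermionic description of polynuclear growth of Prähofer and Spohn [14]. The formula for the law of its maximum, which we rederive, goes back to Baik and Rains [15] and to Toeplitz-plus-Hankel identities [16]. In the continuum, the density of one maximizer was computed in [17], and a density for two maximizers in [18]. Our Lemma 2 is a discrete counterpart of these formulas. Unlike a scaling limit, it also controls the hull at microscopic scales.

## 3 Pareto depth analysis

Let $Y_1,\dots,Y_n$ be i.i.d. with density $f$ on $[0,1]^2$, and order the plane coordinatewise. The first Pareto front $\mathcal F_1$ consists of the minimal points. The front $\mathcal F_k$ consists of the points that become minimal once $\mathcal F_1,\dots,\mathcal F_{k-1}$ are removed. If $D(z)$ is the length of the longest chain among the points $\le z$, then $\mathcal F_k=\{Y_i:D(Y_i)=k\}$.

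A point of a set is *supported* if it minimizes $\alpha\cdot z$ over the set for some nonzero $\alpha\in\mathbb R_+^2$. We write $\mathcal L_k$ for the supported points of $\mathcal F_k$.

### 3.1 The size of every front

For $f$ continuous and positive, $n^{-1/2}D$ converges uniformly, almost surely, to
$$U(z)=2\sup_\gamma\int_0^1\sqrt{f(\gamma)\,\gamma_1'\gamma_2'},$$
where $\gamma$ ranges over nondecreasing curves from $0$ to $z$. The function $U$ is a viscosity solution of $\partial_1U\,\partial_2U=f$ [4]. Let $\Gamma_t=\{U=t\}$, let $\nu$ be its unit normal, and put
$$m(t,a)=\int_{\Gamma_t\cap\{z_1\le a\}}\sqrt{f\,\nu_1\nu_2}\;ds .$$

**Theorem 1.** *Let $f\in C^2([0,1]^2)$ be positive. Then $m$ is continuous, and almost surely*
$$\sup_{k\ge1}\ \sup_{0\le a\le1}\ \Big|\,n^{-1/2}\,|\mathcal F_k\cap\{z_1\le a\}|-m(k/\sqrt n,a)\Big|\to0 .$$

The proof is in Appendix B. In two dimensions, the formula of [1] for the first front is the same integral multiplied by $\sqrt{\pi/2}$.

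Number the points of each front from left to right. By Theorem 1, the number given to $Y_i$ is $\sqrt n\,(v(Y_i)+o(1))$ uniformly in $i$, where $v(z)=m(U(z),z_1)$. Since $\sqrt{f\nu_1\nu_2}=f/|\nabla U|$, the function $v$ is the solution along characteristics of
$$\partial_2U\,\partial_1v-\partial_1U\,\partial_2v=f,\qquad v=0\text{ on }\{z_2=1\}.$$
This is the limit conjectured in [3, Section 3].

### 3.2 The scalarization gap

Let $\mathcal P(u)=\mathcal A(u)-u^2$, where $\mathcal A$ is the stationary Airy$_2$ process. Let $V$ be the set of $u$ at which $\mathcal P$ equals its least concave majorant. Adding an affine function does not change this set, so $V$ is stationary. Put $\kappa=\mathbb E|V\cap[0,1]|$.

**Theorem 2.** *We have $0<\kappa<\infty$. Let $f=1$, and let $k=k_n\to\infty$ with $\limsup k/\sqrt n<2$. Then, in $L^1$,*
$$\frac{|\mathcal F_k|}{k\ln(2\sqrt n/k)}\to1,\qquad \frac{|\mathcal L_k|}{2(k/2)^{1/3}\ln(2\sqrt n/k)}\to\kappa,\qquad n^{-2/3}\sum_{j\ge1}|\mathcal L_j|\to\frac{9\kappa}4 .$$
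*In particular, $(k/2)^{2/3}|\mathcal L_k|/|\mathcal F_k|\to\kappa$ in probability.*

The proof, in Appendices C and D, also evaluates $\kappa$. Let $\mathsf B_s$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(\xi+\xi'+s)$. Then $\det(I-\mathsf B_s)$ is the Tracy–Widom distribution function $F_{\rm GOE}(s)$ [19]. Put
$$\psi_{s,p}(\xi)=\frac1{\pi i}\int_{\mathrm{Re}\,\omega=2|p|+1}\omega\, e^{\omega^3/6+p\omega^2-(\xi+s/2)\omega}\,d\omega,\qquad G_{pq}=\langle\psi_{s,p},(I-\mathsf B_s)^{-1}\psi_{s,-q}\rangle .$$
Then
$$\kappa=2^{1/3}\int_{\mathbb R}\iint_{p<q}(q-p)\,F_{\rm GOE}(s)\Big[G_{pp}G_{qq}-G_{pq}G_{qp}+\frac{G_{pq}}{\sqrt{4\pi}\,(q-p)^{3/2}}\Big]dp\,dq\,ds. \tag{1}$$

## 4 Scalarization and the anomaly score

PDA gives a test point $z$ the depth
$$e(z)=\min\{k:\ z\le y\text{ for some }y\in\mathcal F_k\},$$
and its anomaly score is an average of such depths. To make the inflation argument of [1] precise, we define $e^{\rm lin}(z)$ in the same way with $\mathcal L_k$ in place of $\mathcal F_k$. This is the depth reported when each front is known only through its supported points.

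**Theorem 3.** *Let $f=1$, fix $z\in(0,1)^2$, and put $\ell=\sqrt{nz_1z_2}$. Then $e(z)/2\ell\to1$ in probability, and*
$$\frac{e^{\rm lin}(z)-e(z)}{\ell^{2/3}}\ \longrightarrow\ 2\,\mathrm{dist}(0,V)\quad\text{in law.}$$
*The limit is almost surely positive and finite.*

The proof is in Appendix D. The inflation is much larger than the random fluctuation of $D(z)$, which has order $\ell^{1/3}$. It is nevertheless a vanishing fraction of the depth. Hence the proportion of missed points, which tends to one, does not measure the relative error in the score.

## 5 Conclusion

We have carried both theorems of [1] from the first front to deep fronts, with exact constants, and have found the law of the score inflation. Like those theorems, ours concern independent points, and not the dependent pairwise dissimilarities that the algorithm sorts. The proofs rely on structure special to two criteria, and Theorems 2 and 3 also use uniformity. We have not evaluated (1) numerically.

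## Appendix A. Preliminary results

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(r^{-A})$ for every $A$, where $r$ is the large parameter in use. We write $D(y,z)$ for the length of the longest chain between $y$ and $z$. We use five known facts, stated for a Poisson process of rate one.

**(P1)** For each $\varepsilon>0$, w.o.p.
$$\big|D(y,z)-2\sqrt{(z_1-y_1)(z_2-y_2)}\big|\le r^{1/3+\varepsilon}\quad\text{for all }y\le z\text{ in }[0,r]^2.$$
This follows from the tail estimates in [20], a union bound over a fine grid, and monotonicity. By reflection it also holds for the longest antichain in a rectangle.

**(P2)** Put $z_\ell(u,\tau)=(\tau\ell+u\ell^{2/3},\ \tau\ell-u\ell^{2/3})$. The function
$$\ell^{-1/3}\big[D(z_\ell(u,\tau),z_\ell(u',\tau'))-2\ell(\tau'-\tau)\big]$$
converges in law, uniformly on compact subsets of $\{\tau<\tau'\}$, to a continuous function $\mathcal D(u,\tau;u',\tau')$ with $\mathcal D(0,0;\cdot,1)=\mathcal P$ [21, Theorem 1.7 and Remark 1.10].

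**(P3)** Almost surely $\mathcal P(u)\le-u^2/2$ for large $|u|$, and the increments of $\mathcal P$ on a compact interval are absolutely continuous with respect to Brownian motion [22]. Brownian motion on an interval meets its concave majorant only at vertices, and these accumulate only at the endpoints [23]. Thus $V$ is locally finite and unbounded in both directions, and no line lying above $\mathcal P$ touches it three times.

**(P4)** Add independent Poisson points of rate $\lambda$ on the lower side of a rectangle and of rate $1/\lambda$ on its left side. Let $D^\lambda$ be the resulting depth function. Its level lines are staircases, whose corners alternate between Poisson points and *dual points*. The dual points, the crossings of the top side and the crossings of the right side are independent Poisson processes of rates $1$, $\lambda$ and $1/\lambda$ [11, Theorem 3.1]. Applying this to successive vertical strips gives the same statement for the region under any fixed down-right staircase.

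**(P5)** The probability that $j$ uniform points in a square are in convex position is $\big(\binom{2j-2}{j-1}/j!\big)^2$ [8]. By a first moment bound, a square of area $r$ w.o.p. contains at most $8r^{1/3}$ Poisson points in convex position.

## Appendix B. Proof of Theorem 1

We first show that a front has the predicted density wherever $D$ is nearly affine.

**Lemma 1.** *Let $\varepsilon>0$ and let $\delta>0$ be small enough. Put $\eta=\delta^3$, $\rho=\delta r/10$, $Q=[0,r]^2$ and $Q'=[r-\rho,r]^2$. Suppose the points in $Q$ form a Poisson process of intensity $e^\phi$, where $\phi\in C^2$ vanishes on the lower and left sides and $\int_Q|\partial_1\partial_2\phi|\le\eta$. Then w.o.p., whatever the points outside $Q$, every $k$ with*
$$|D(z)-k-(z_1+z_2-2r+\rho)|\le\eta r\quad\text{for all }z\in Q \tag{2}$$
*satisfies $\big||\mathcal F_k\cap Q'|-\rho\big|\le\varepsilon\rho$.*

*Proof.* The constants $C,c$ here are absolute. Note that $|\phi|\le\eta$. Build $D^\lambda$ from the points in $Q$ and boundary points as in (P4), with $\lambda=1+\delta$. By (P1), w.o.p. all chain lengths in $Q$ and all counts of boundary points are within $C\eta r$ of their first-order values for $\phi=0$. We work on this event and assume (2).

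*Step 1: comparison.* For $b\le z$ and $p_1p_2=1$,
$$p\cdot b+2\sqrt{(z-b)_1(z-b)_2}=p\cdot z-\Big(\sqrt{p_1(z-b)_1}-\sqrt{p_2(z-b)_2}\Big)^2 .$$
Take $z\in Q'$ and $b$ on the lower or left side of $Q$.

For $p=(1,1)$ the square is at least $c\delta^2r$ when $b_1\ge\delta r$. So a longest chain for $D(z)$, drawn as an increasing path, enters $Q$ at a point with $b_1<\delta r$.

For $p=(\lambda,1/\lambda)$ the square vanishes for some $b$, and is at least $c\delta^2r$ when $b_1\le\delta r$. So a longest chain for $D^\lambda(z)$ leaves the lower side at $b_1>\delta r$, and
$$D^\lambda(z)=\lambda z_1+z_2/\lambda+O(\eta r)\quad\text{on }Q'. \tag{3}$$

Let $z'\in Q'$ lie to the right of and below $z$. The path for $D^\lambda(z)$ must cross the path for $D(z')$. Exchanging their final parts gives $D^\lambda(z')+D(z)\ge D^\lambda(z)+D(z')$. Thus $D^\lambda-D$ is nondecreasing along down-right paths in $Q'$.

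*Step 2: the front is rarely crossed.* Let $z^1,\dots,z^j$ be the points of $\mathcal F_k\cap Q'$ from left to right. Join each to the next by moving right and then down, and call the resulting staircase $\gamma$. By (2), the boundary of $\{D\ge k\}$ stays within $C\eta r$ of the antidiagonal of $Q'$. So the width and height of $\gamma$ are at least $\rho-C\eta r$.

On $\gamma$, evaluate both depth functions as limits from the lower left. These values do not involve $z^1,\dots,z^j$, and $D=k-1$ along all of $\gamma$. By Step 1, $D^\lambda$ is monotone along $\gamma$. By (3), the following event $E_\gamma$ therefore holds after $z^1,\dots,z^j$ are deleted: at most $C\delta\rho$ level lines of $D^\lambda$ cross $\gamma$, counted with multiplicity, and $D^\lambda\le3r$ on
$$\Omega=\{z\in Q:\ z\le y\text{ for some }y\in\gamma\}.$$

*Step 3: the probability of $E_\gamma$.* Fix a deterministic $\gamma$ whose width and height are at least $\rho-C\eta r$. Let $\mu$ be the counting measure of the Poisson points minus that of the dual points. Since the two kinds of corner alternate, each connected piece of a level line has $\mu$-mass $0$ or $\pm1$.

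On $E_\gamma$ the boundary of $\Omega\cap\{z\ge y\}$ is crossed at most $Cr$ times, for every $y$. As $\phi(z)=\int_{y\le z}\partial_1\partial_2\phi(y)\,dy$, we obtain
$$\Big|\int_\Omega\phi\,d\mu\Big|=\Big|\int_Q\partial_1\partial_2\phi(y)\,\mu(\Omega\cap\{z\ge y\})\,dy\Big|\le C\eta r .$$

The likelihood ratio on $\Omega$ with respect to rate one is $\exp\big(\sum\phi-\int_\Omega(e^\phi-1)\big)$, where the sum runs over the Poisson points. On $E_\gamma$ we may sum over the dual points instead, at the cost of a factor $e^{C\eta r}$. By (P4), the resulting weight has mean one and is independent of the crossings of $\gamma$. Under rate one, the number of crossings is Poisson with mean at least $(2-C\delta)\rho$. Hence
$$\mathbb P(E_\gamma)\le\exp\big(-2\rho+C\delta\ln(1/\delta)\rho\big).$$

*Step 4: first moment.* Put $\rho'=e^{\eta/2}\rho$. The $j$-point antichains in $Q'$ have total intensity at most $\rho'^{\,2j}/j!^2$. By Mecke's formula, the expected number of them having the properties in Step 2 is at most
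$$\big(e^{-\rho'}\rho'^{\,j}/j!\big)^2\,e^{C\delta\ln(1/\delta)\rho}.$$
By the Poisson tail bound, the sum over $|j-\rho|>\varepsilon\rho$ is exponentially small in $\rho$ once $\delta$ is small in terms of $\varepsilon$. ∎

*Proof of Theorem 1.* We begin with the regularity of $U$. Write curves as $(z_1\sigma_1,z_2\sigma_2)$, with $\sigma$ running from $(0,0)$ to $(1,1)$. This represents $U$ as a supremum of functions of $z$ with uniformly bounded $C^2$ norms on compact subsets of $(0,1]^2$. So $U$ is locally Lipschitz and semiconvex there. Since $\partial_1U\partial_2U=f$ at points of differentiability, both derivatives are locally bounded below. Thus $\Gamma_t$ is the graph of a decreasing bi-Lipschitz function for $0<t<U(1,1)$.

Suppose $\Gamma_t$ has a tangent at an interior point $z$. By semiconvexity, a directional derivative of $U$ at $z$ is the maximum of the corresponding components of the limiting gradients. It vanishes in both tangent directions, so all limiting gradients are normal to $\Gamma_t$. They also lie on the hyperbola $p_1p_2=f(z)$, $p>0$, so there is only one. Hence $U$ is differentiable at almost every point of *each* $\Gamma_t$.

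Take such a point $z$ that is also a Lebesgue point of the slope of $\Gamma_t$. Fix $\varepsilon$, and take $\delta$ from Lemma 1. Consider the rectangle with sides $h/\partial_1U(z)$ and $h/\partial_2U(z)$, placed so that its upper right subrectangle of relative side $\delta/10$ is centered at $z$.

Let $o$ be its lower left corner. Reparametrize the two coordinates by multiples of $\int f(\cdot,o_2)$ and $\int f(o_1,\cdot)$. This preserves the order and turns the rectangle into $Q$, with $r=(1+o(1))h\sqrt n$ as $h\to0$. The intensity $nf$ becomes
$$e^{\phi}=\frac{f(y)f(o)}{f(y_1,o_2)f(o_1,y_2)},\qquad\text{with }\int_Q|\partial_1\partial_2\phi|=O(h^2).$$

Conditioning a Poisson sample to have exactly $n$ points costs a factor $O(\sqrt n)$. So for small $h$, the conclusion of Lemma 1 holds almost surely for all large $n$. Condition (2) holds for $k/\sqrt n$ near $t$, by differentiability at $z$ and the uniform convergence of $n^{-1/2}D$. Also, $\rho/\sqrt n$ is $1+o(1)$ times the integral of $\sqrt{f\nu_1\nu_2}$ over the part of $\Gamma_t$ in the subrectangle.

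By Vitali's theorem we can choose finitely many such subrectangles, of diameter at most $\varepsilon$ and with disjoint horizontal projections, such that the rest of $\Gamma_t$ consists of finitely many arcs of total width at most $\varepsilon$. Cover these arcs by open rectangles slightly larger than their bounding boxes. By Cauchy–Schwarz, the square roots of their areas sum to at most $2\sqrt\varepsilon$. By (P1), any antichain has $O(\sqrt{\varepsilon n})$ points in them.

For $k/\sqrt n$ near $t$ and $n$ large, $\mathcal F_k$ lies in the union of all these rectangles. So $t$ has a neighborhood $J$ such that, almost surely for large $n$,
$$\sup_{k/\sqrt n\in J}\ \sup_a\ \big|n^{-1/2}|\mathcal F_k\cap\{z_1\le a\}|-m(t,a)\big|\le C_f\sqrt\varepsilon . \tag{4}$$
For $t=0$ or $t\ge U(1,1)$ we have $m=0$. The nearby fronts then lie in two thin strips or in a small square, so (4) holds again.

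Comparing (4) at $t$ and at $t'\in J$ shows that $m$ is continuous in $t$, uniformly in $a$. It is also continuous in $a$. A finite cover of $[0,U(1,1)+1]$ by the neighborhoods $J$ completes the proof. ∎

## Appendix C. The convex hull of a front

In this appendix the points form a Poisson process of rate one on the whole quadrant, with fronts $\mathcal F_k^\infty$. Put $\mathcal G_k=\{D\ge k\}$ and $\ell=k/2$. The maps $T_\theta z=(e^{-\theta}z_1,e^\theta z_2)$ preserve the law, the order and convexity. Let
$$h_k(\theta)=\min_{z\in\mathcal G_k}(e^\theta z_1+e^{-\theta}z_2),$$
and call the minimizer the *vertex of direction $\theta$*.

An edge of the convex hull of $\mathcal G_k$ joins two points $T_\theta(x,t-x)$ and $T_\theta(y,t-y)$, with $0<x<y<t$. We call $\theta$ its direction and $\Delta=y-x$ its length. The Jacobian of this parametrization is $2\Delta$. By Mecke's formula, the edges for $\mathcal G_{k+1}$ have mean measure
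$$2\Delta\,P_k(t,x,y)\,d\theta\,dt\,dx\,dy, \tag{5}$$
where
$$P_k(t,x,y)=\mathbb P\Big(D(x,t-x)=D(y,t-y)=k=\max_{z_1+z_2=t}D(z)\Big).$$
For $k=0$ this gives $\int_0^\infty e^{-t^2/2}\,t^3/3\,dt=2/3$ edges per unit of $\theta$, in agreement with [6].

Let $J_i$ and $I_i$ denote Bessel functions, and $[\zeta^i]$ a Laurent coefficient. On square-summable sequences indexed by $i\ge k$, define
$$B_{ij}=J_{i+j+2}(2t),\qquad w_x(i)=[\zeta^{i+1}]\,(\zeta-\zeta^{-1})e^{x\zeta-(t-x)/\zeta},\qquad K(x,y)=\langle w_x,(I-B)^{-1}w_{t-y}\rangle .$$
Put $\chi(\Delta)=I_1(2\Delta)/\Delta$ and $\Phi(t)=\mathbb P(h_{k+1}(0)>t)$.

**Lemma 2.** *We have $\Phi=\det(I-B)$, and*
$$P_k=\Phi\,\big[K(x,x)K(y,y)+K(x,y)\big(\chi(\Delta)-K(y,x)\big)\big]\ \le\ \chi(\Delta)\,\Phi\,K(x,y).$$

*Proof.* As $x$ runs from $0$ to $t$, the Robinson–Schensted shape of the points in $[0,x]\times[0,t-x]$ walks from the empty partition back to itself, one box at a time. Its first row is $D(x,t-x)$. The law of this walk is $e^{-t^2/2}$ times counting measure on sequences of partitions times Lebesgue measure on jump times [14, 24].

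On $\ell^2(\{0,1,\dots\})$ let $Se_i=e_{i-1}$, $Se_0=0$, and $H=S+S^*$. Encode a partition with column lengths $c_1\ge\dots\ge c_k\ge0$ by particles at the sites $c_i+k-i$. Walks of duration $x$ whose first row stays at most $k$ have transfer operator $\bigwedge^ke^{xH}$. The first row equals $k$ exactly when site $0$ is empty.

Let $\Pi$ project on the sites below $k$, and let $\det_\Pi$ denote the determinant of the corresponding block. Conjugation by $\mathrm{diag}((-1)^i)$ replaces $H$ by $-H$. So with $W=e^{-tH}$ and $R=I-e_0e_0^{\sf T}$,
$$\Phi=e^{-t^2/2}\det\nolimits_\Pi W,\qquad P_k=e^{-t^2/2}\det\nolimits_\Pi\big(e^{-(t-y)H}Re^{-\Delta H}Re^{-xH}\big). \tag{6}$$

Write $\mathsf H[c]_{ij}=[\zeta^{i+j+2}]c$, so that $S\mathsf H[c]=\mathsf H[c]S^*=\mathsf H[c/\zeta]$. The reflection principle gives
$$(e^{xH})_{ij}=I_{i-j}(2x)-I_{i+j+2}(2x),\quad\text{that is,}\quad e^{xH}=e^{xS}e^{xS^*}-\mathsf H[e^{x(\zeta+1/\zeta)}]. \tag{7}$$
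Consequently $\chi(\Delta)=(e^{\pm\Delta H})_{00}$, and $w_x$ is the restriction of $e^{-tS}e^{xH}e_0$ to the sites $i\ge k$. Moreover, $A=e^{tS^*}We^{tS}$ has inverse $I-\mathsf H[e^{t(\zeta-1/\zeta)}]$, whose block on those sites is $I-B$.

The factors $e^{tS^*}$ and $e^{tS}$ are lower and upper unitriangular. Jacobi's identity for complementary minors therefore gives
$$\det\nolimits_\Pi W=\det\nolimits_\Pi A=\det(I-B)/\det A^{-1}.$$
Letting $k\to\infty$ shows that $\det A^{-1}=e^{-t^2/2}$, so $\Phi=\det(I-B)$. With $\Pi'=I-\Pi$, the block inverse formula gives
$$W^{-1}-\Pi(\Pi W\Pi)^{-1}\Pi=e^{tS}A^{-1}\Pi'(I-B)^{-1}\Pi'A^{-1}e^{tS^*}. \tag{8}$$

Put $(x_1,x_2)=(x,y)$, $a_i=e^{-(t-x_i)H}e_0$ and $b_i=e^{-x_iH}e_0$. By (8),
$$\Sigma_{ij}:=b_i^{\sf T}\Pi(\Pi W\Pi)^{-1}\Pi a_j=\chi(|x_i-x_j|)-K(x_j,x_i),$$
where $\chi(0)=1$. The second operator in (6) equals $W-a_1b_1^{\sf T}-a_2b_2^{\sf T}+\chi(\Delta)a_2b_1^{\sf T}$. The determinant formula for a perturbation of rank two yields
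$$P_k=\Phi\det\left[\begin{pmatrix}1&0\\ \chi(\Delta)&1\end{pmatrix}-\Sigma\right],$$
which is the stated identity.

For the inequality, separate the first row from the other rows during $[x,y]$, and drop the constraint between them. The first row goes from $k$ to $k$ without exceeding $k$, with total weight at most $\chi(\Delta)$. Allow the remaining partition to have up to $k+1$ columns. In the particle encoding, removing a first row of length $k$ then amounts to adding a particle at site $0$. This particle is added at time $x$ and a particle is removed from site $0$ at time $y$. The total weight of everything but the separated row is therefore at most
$$\det\begin{pmatrix}\Pi W\Pi&\Pi a_1\\ b_2^{\sf T}\Pi&\chi(\Delta)\end{pmatrix}=(\chi(\Delta)-\Sigma_{21})\det\nolimits_\Pi W=K(x,y)\det\nolimits_\Pi W .$$
Multiplying by $e^{-t^2/2}\chi(\Delta)$ finishes the proof. ∎

**Lemma 3.** *For large $k$ the following hold.*

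*(a) The distance from the vertex of direction $0$ to $(\ell,\ell)$ is $O(\ell^{2/3})$ in $L^2$, and at most $\ell^{0.668}$ w.o.p.*

*(b) For $1\le\Delta_0\le ck^{2/3}$, the expected number of edges of length at most $\Delta_0$, per unit of $\theta$, is at most $C\sqrt{\Delta_0}$.*

*Proof.* We treat $\mathcal G_{k+1}$. Put $Z(t,\Delta)=\int_0^{t-\Delta}\Phi K(x,x+\Delta)\,dx$ and $\beta=(t-k)/t^{1/3}$. We claim that
$$e^{2\Delta}|Z(t,\Delta)|\le Ct^{-1/3}e^{-c|\beta|}\qquad\text{for }t\ge k/2,\quad 0\le\Delta\le ck^{2/3}. \tag{9}$$

Since $e_0e_0^{\sf T}=SH-HS$, we have
$$\int_0^\tau e^{xH}e_0e_0^{\sf T}e^{(\tau-x)H}dx=Se^{\tau H}-e^{\tau H}S=\mathsf H\big[(\zeta-\zeta^{-1})e^{\tau(\zeta+1/\zeta)}\big],$$
where the last step uses (7). Taking $\tau=t-\Delta$ gives
$$Z=\Phi\,\mathrm{tr}\big((I-B)^{-1}M\big),\qquad M_{ij}=[\zeta^{i+j+2}]\,(\zeta-\zeta^{-1})e^{(t-\Delta)\zeta-(t+\Delta)/\zeta},\quad i,j\ge k .$$

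*Bound on $M$.* Integrate over $\zeta=e^{\eta+i\alpha}$ with $\eta=\varepsilon t^{-1/3}$, for a small fixed $\varepsilon$. The exponential has modulus $e^{\sigma\cos\alpha}$, where $\sigma=2t\sinh\eta-2\Delta\cosh\eta$. For $\Delta\le t\eta/2$ we have $\sigma\ge t\eta/2$ and $\sigma+2\Delta\le2t\eta+C$. Also $|\zeta-\zeta^{-1}|\le C(\eta+|\alpha|)$. Hence $e^{2\Delta}|M_{ij}|\le C_\varepsilon t^{-2/3}e^{\eta(2t-i-j)}$, and
$$e^{2\Delta}\big(|\mathrm{tr}\,M|+\|M\|_2\big)\le C_\varepsilon t^{-1/3}e^{2\varepsilon\beta}, \tag{10}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

*Bound on the resolvent.* The matrix $B$ is a real Hankel matrix with a symbol of modulus one, so its eigenvalues lie in $[-1,1]$. Its trace is $\int_0^tJ_{2k+1}(2s)\,ds$, which is nonnegative [25]. On $[-1,1]$ we have $1-b\le e^{-b-b^2/4}$. Therefore both $\Phi$ and $\|\Phi(I-B)^{-1}\|$ are at most $Ce^{-\|B\|_2^2/4}$. Writing $(I-B)^{-1}=I+(I-B)^{-1}B$, we obtain
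$$|Z|\le Ce^{-\|B\|_2^2/8}\big(|\mathrm{tr}\,M|+\|M\|_2\big).$$
For $t\ge k+1$, the classical limit $t^{1/3}J_{2t+\xi t^{1/3}}(2t)\to\mathrm{Ai}(\xi)$ gives
$$\|B\|_2^2\ge(t-k)\sum_{i\ge2t}J_i(2t)^2\ge c_0\beta .$$
Taking $\varepsilon\le c_0/32$ in (10) proves (9).

The range $t<k/2$ contributes an exponentially small amount to both assertions. Indeed, the expected number of $k$-point chains below $z_1+z_2=t$ is $t^{2k}/(2k)!\le(e/4)^{2k}$.

Part (b) now follows from (5), Lemma 2, (9) and $\chi(\Delta)\le Ce^{2\Delta}\Delta^{-3/2}$. After integration over $t$, the remaining integral is $C\int_0^{\Delta_0}\Delta^{-1/2}d\Delta$.

For (a), note that $M=\partial_tB$ when $\Delta=0$. So $Z(t,0)$ is the density of $h_{k+1}(0)$, and (9) bounds its tails on the scale $k^{1/3}$. The vertex $z$ of direction $0$ satisfies $z_1+z_2=h_{k+1}(0)$ and
$$|z_1-z_2|\sinh\theta\le h_{k+1}(0)\cosh\theta-\min_\pm h_{k+1}(\pm\theta).$$
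Take $\theta=k^{-1/3}$, and use that $h_{k+1}(\pm\theta)$ has the law of $h_{k+1}(0)$. ∎

**Lemma 4.** *The constant $\kappa$ is positive, finite and given by (1). For each $\Theta_0>0$, the number of edges for $\mathcal G_k$ with $|\theta|\le\Theta$, divided by $2\Theta\ell^{1/3}$, tends to $\kappa$ in $L^1$, uniformly in $\Theta\ge\Theta_0$.*

*Proof.* Let $N_j$ count the edges with $\ell^{1/3}\theta\in[j,j+1)$. This sequence is stationary.

*Step 1: one window.* Use the affine coordinates
$$u=\frac{z_1-z_2}{2\ell^{2/3}},\qquad w=\frac{k-z_1-z_2}{\ell^{1/3}}. \tag{11}$$
Then $\mathcal G_k=\{w\le g_k(u)\}$ for a continuous function $g_k$, and (P2) gives $g_k\to\mathcal P$ locally uniformly, in law. An edge of direction $\theta$ and length $\Delta$ has slope $2\ell^{1/3}\tanh\theta$ and width $\ell^{-2/3}\Delta\cosh\theta$.

By Lemma 3(a), for each fixed $j$ the $u$-coordinate of the vertex of direction $j\ell^{-1/3}$ is bounded in $L^2$. Passing to a subsequence and a Skorokhod coupling, we may assume that these coordinates and $g_k$ converge almost surely. Then limits of vertices with bounded supporting slopes are points of $V$.

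Consider an edge of the majorant of $\mathcal P$, of slope $v$. For slopes slightly above and slightly below $v$, the vertices for $g_k$ converge to its two endpoints. By (P3), the vertices between them can accumulate only at those endpoints. So exactly one edge for $g_k$ converges to the given edge. All other edges in a bounded range of slopes have widths tending to zero.

Let $N$ count the limiting edges with slope in $[0,2)$. The process of pairs (left endpoint, slope) is invariant in law under $(u,v)\mapsto(u+a,v-2a)$. Hence almost surely no slope equals $0$ or $2$, and $\mathbb EN=\kappa>0$.

For each $\delta>0$, the part of $N_0$ due to edges of width at least $\delta$ is bounded in $L^2$, since the total width is. By Lemma 3(b), the rest has expectation at most $C\sqrt\delta$ for small $\delta$. Thus $N_0$ is uniformly integrable and converges in law to $N$, jointly with (P2). In particular $\mathbb EN_0\to\kappa<\infty$.

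*Step 2: many windows.* Fix $\tau\in(0,1)$ and $\delta>0$. By (P1), w.o.p. the values $D(z_\ell(0,\tau),z_\ell(u,1))$, for bounded $u$, are unchanged by deleting all points outside the sector $|\ln(z_2/z_1)|<\delta$. The image of this sector under $T_\theta$ is disjoint from it when $|\theta|\ge\delta$.

So along any sequence with $j\ge\delta\ell^{1/3}$, the limits $\mathcal D(0,\tau;\cdot,1)$ for windows $0$ and $j$ are independent. Letting $\tau\to0$ shows that the two copies of $\mathcal P$ are independent. By Step 1, $N_0$ and $N_j$ are asymptotically independent.

The pairs of windows closer than this form a fraction $O(\delta/\Theta_0)$ of all pairs. Apply Chebyshev's inequality to truncations of the $N_j$, and remove the truncation by uniform integrability. This gives the law of large numbers.

*Step 3: the constant.* In (5) put
$$s=\frac{2(k-t)}{t^{1/3}},\qquad p=\frac{x-t/2}{t^{2/3}},\qquad q=\frac{y-t/2}{t^{2/3}}.$$
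By Step 1 and Lemma 3(b), the mean measures of the edges in one window are tight on $\{(s,p,q):p<q\}$. It suffices to find the locally uniform limit of their densities.

Set $i=k+\xi t^{1/3}$ and $j=k+\xi' t^{1/3}$. In the coefficient integrals for $B$ and $w_x$, set $\zeta=\exp(\omega t^{-1/3})$ with $\mathrm{Re}\,\omega=2|p|+1$. As in the proof of (10), the rescaled integrands are dominated by a Gaussian in $\mathrm{Im}\,\omega$ times a decaying exponential in $\xi$ or $\xi+\xi'$. Taylor expansion gives
$$t^{1/3}B_{ij}\to\mathrm{Ai}(\xi+\xi'+s),\qquad t^{2/3}e^{t-2x}w_x(i)\to\psi_{s,p}(\xi).$$
The first limit holds in Hilbert–Schmidt norm and for the trace, and the second in $L^2$. Hence $\Phi\to F_{\rm GOE}(s)>0$ and $te^{2(y-x)}K(x,y)\to G_{pq}$, for either order of $x$ and $y$. Also $te^{-2\Delta}\chi(\Delta)\to(4\pi)^{-1/2}(q-p)^{-3/2}$. Insert these limits in Lemma 2 and (5), and multiply by the window size $\ell^{-1/3}$, to obtain (1). ∎

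Cutting a front at the side of a square creates new supported points. The next lemma shows that there are few of them.

**Lemma 5.** *W.o.p., every set of consecutive points of $\mathcal F_k^\infty$ in $Q_*=\{|z_1-\ell|,|z_2-\ell|\le\ell^{0.67}\}$ has at most $\ell^{0.31}$ supported points.*

*Proof.* Use the coordinates $a=z_1-z_2$ and $b=z_1+z_2$, and put $\sigma=\ell^{-1/4}$. Fix an affine function $\omega$ with $|\omega'|\le1/2$ and an interval $I$ of length $O(\ell^{0.67})$. Let
$$\Omega^+=\{a\in I,\ 0\le b-\omega(a)\le\sigma\},\qquad\Omega^-=\{\mathrm{dist}(a,I)\le1,\ -\sigma\le b-\omega(a)\le0\}.$$
We claim that w.o.p., if $\Omega^-$ misses $\mathcal G_k$, then $\Omega^+$ contains $O(\ln^2\ell)$ points of $\mathcal F_k^\infty$.

Reveal the points in order of $b-\omega(a)$. The number $N^\pm$ of points of $\mathcal F_k^\infty$ in $\Omega^\pm$ has compensator $A^\pm=\mathrm{area}(\Omega^\pm\cap\{D=k-1\})$. The exponential supermartingales give
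$$\mathbb E\big[e^{A^-};N^-=0\big]\le1,\qquad\mathbb E\,e^{N^+-(e-1)A^+}\le1 .$$
It therefore suffices to show that w.o.p. $A^+\le C(1+A^-)$ when $\Omega^-$ misses $\mathcal G_k$.

Each $z$ counted by $A^+$ lies above a point $y\in\mathcal F_{k-1}^\infty$. There are two cases.

- If $b-\omega(a)\ge-\sigma$ at $y$, then $z$ is within $C\sigma$ of $y$. W.o.p. there are $O(\ell^{0.67}\sigma)$ candidates for $y$, so such $z$ fill an area $O(\ell^{0.67}\sigma^3)=O(1)$.
- Otherwise, $\Omega^-\cap\{D=k-1\}$ contains a triangle of area $c\sigma^2$ within distance $C\sigma$ of $z$. A maximal $3C\sigma$-separated family of such $z$ has disjoint triangles, so such $z$ fill an area $O(A^-)$.

This proves the claim. It holds simultaneously for the polynomially many relevant $I$ with integer endpoints and $\omega$ with coefficients in $\ell^{-2}\mathbb Z$.

The supported points of a set of consecutive points are the vertices of a convex polygonal graph $b=g(a)$. The region strictly under this graph misses $\mathcal G_k$. By (P1), $|g-2\ell|\le C\ell^{0.34}$. By (P5), there are $O(\ell^{0.27})$ vertices within distance $\ell^{0.4}$ of the two ends.

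Now consider the part at distance between $d$ and $2d$ from the nearer end, where $d\ge\ell^{0.4}$. Convexity gives $|g'|\le C\ell^{0.34}/d$ there. Split this part into $O(\ell^{0.295})$ intervals, each of length at most $d\ell^{-0.295}$ and with slope variation at most $\ell^{0.045}/(10d)$ in its interior.

On each interval, $g$ is within $\sigma/10$ of a supporting line. Lower this line by $\sigma/2$, round it and the interval, and apply the claim. Each interval then carries $O(\ln^2\ell)$ vertices. Summing over dyadic $d$ proves the lemma. ∎

## Appendix D. Proofs of Theorems 2 and 3

Let $\Lambda$ be the $(n+1)$st smallest value of $\max(z_1,z_2)$ in the Poisson process. The points in $[0,\Lambda)^2$, divided by $\Lambda$, are $n$ independent uniform points. We may therefore take $\mathcal F_k=\mathcal F_k^\infty\cap[0,\Lambda)^2$. The variable $\Lambda^2$ has the Gamma$(n+1)$ law.

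*Proof of Theorem 2.* We first record a crude bound for exceptional events. By Mecke's formula and Cauchy–Schwarz, the number of points of depth at most $k$ in a region $\Omega$ has $L^2$ norm at most
$$1+\int_\Omega\mathbb P(D(z)<k)^{1/2}\,dz .$$
The variable $D(z)$ dominates a Binomial$(\lfloor\sqrt{z_1z_2}\rfloor,1-1/e)$ variable. So this norm is $O(k^2\ln n)$ for $\Omega=[0,2\sqrt n]^2$, and $O(k^2)$ for the sector $|\ln(z_2/z_1)|\le1$.

Let $k\le3\sqrt n$ be large, and put $\Theta=\ln(\sqrt n/\ell)$. We have $\ln n=2\Theta+2\ln\ell$ and $\mathbb P(\Lambda>2\sqrt n)\le e^{-cn}$. Hence the complement of an event holding w.o.p. in $\ell$ contributes $o(1+\Theta_+)$ to the expectations below.

*Supported points.* Put $\vartheta=\ell^{-0.33}/2$. The map $T_\Theta$ sends the side $z_1=\Lambda$ to $z_1=\ell\Lambda/\sqrt n$, which is $\ell+O(\ell^{0.1})$ w.o.p. By Lemma 3(a), w.o.p. the vertices of directions $-\Theta\pm\vartheta$ lie on opposite sides of $z_1=\Lambda$, and both lie in $T_{-\Theta}Q_*$. The same holds at the top side, with directions $\Theta\pm\vartheta$.

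When $\Theta>\vartheta$, the points of $\mathcal L_k$ between the vertices of directions $\pm(\Theta-\vartheta)$ are exactly the hull vertices of $\mathcal G_k$ there. In all cases, the rest of $\mathcal F_k$ consists of at most two sets of consecutive points, lying in $T_{\pm\Theta}Q_*$. By Lemma 5, w.o.p.
$$|\mathcal L_k|=\#\{\text{edges with }|\theta|\le\Theta-\vartheta\}+O(\ell^{0.31}). \tag{12}$$
Lemma 4 now gives the second limit.

Equation (12) also gives $\mathbb E|\mathcal L_k|\le C(\ell^{1/3}\Theta_++\ell^{0.31})$. Bounded values of $k$ contribute $O(\ln n)$ to the sum over fronts, and the fronts with $k>3\sqrt n$ are empty w.o.p. Dominated convergence yields, in $L^1$,
$$n^{-2/3}\sum_k|\mathcal L_k|\to4\kappa\int_0^1x^{1/3}\ln(1/x)\,dx=\frac{9\kappa}4 .$$

*All points.* Call $\frac12\ln(z_2/z_1)$ the angle of $z$, and consider the sector of angles at most $\ell^{-1/2}/2$ in absolute value. Its sides meet the hyperbola $z_1z_2=\ell^2$ at opposite corners of a square $Q'$ of side $\rho\sim\ell^{1/2}$.

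By (P1), condition (2) holds w.o.p. for this square after a translation, for each fixed $\delta$. Also by (P1), the numbers of points of $\mathcal F_k^\infty$ in the sector and in $Q'$ differ by $O(\ell^{0.34})$. Lemma 1 with $\phi=0$ and the crude bound show that the count in the sector, divided by $\ell^{1/2}$, tends to $1$ in $L^1$.

The same holds for every image of the sector under $T_\theta$. W.o.p. the front leaves the square at angles $\pm\Theta+O(\vartheta)$. Summing over sectors gives $|\mathcal F_k|/(2\Theta\ell)\to1$ in $L^1$, which is the first limit. ∎

*Proof of Theorem 3.* After scaling by $\Lambda$ and applying a fixed $T_\theta$, the test point is $(\ell,\ell)$ plus a tight error. With probability tending to one, the image of the square contains $[0,(1+c)\ell]^2$.

Fix $M$, and consider all integers $k=2\ell+a\ell^{2/3}$ with $|a|\le M$. Use the coordinates (11) with the present value of $\ell$. By (P2) and the continuity of $\mathcal D$ in its last argument, there is a coupling in which all the functions $g_k$ converge locally uniformly to the same $\mathcal P$, uniformly in $k$.

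The boundary point of $\mathcal G_k$ with coordinate $u$ differs from the test point by
$$\ell^{2/3}\big(a/2+u+o(1),\ a/2-u+o(1)\big).$$
Since this boundary is monotone, its part above the test point is given by $|u|\le a/2+o(1)$. For fixed $a>0$ this part contains a point of $\mathcal F_k$, because the straight segments of $g_k$ have slopes $\pm2\ell^{1/3}$ while $g_k$ stays bounded. Together with $e(z)\ge D(z)$, this gives $e(z)=2\ell+o(\ell^{2/3})$ in probability.

Let $d=\mathrm{dist}(0,V)$. For each fixed $a$, Step 1 of Lemma 4 shows that every point of $V$ is a limit of hull vertices of $\mathcal G_k$. These vertices lie in the square, so they belong to $\mathcal L_k$. Hence $e^{\rm lin}(z)\le2\ell+a\ell^{2/3}$ on the event $\{2d<a\}$, up to a probability tending to zero.

Conversely, fix $M'>M$. A point of $\mathcal L_k$ with $|u|\le M$ is a contact point of the concave majorant of $g_k$ restricted to $[-M',M']$. By uniform convergence, any limit of such points, along any choice of $k$ in our range, is a contact point for $\mathcal P$ restricted to that interval. Such a limit belongs to $V$ whenever $V$ meets both $(M,M')$ and $(-M',-M)$. This event has probability tending to one as $M'\to\infty$. Therefore, in probability,
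$$e^{\rm lin}(z)\ge2\ell+\big(\min(2d,M)-o(1)\big)\ell^{2/3}.$$

Letting $M\to\infty$ proves the convergence. Finally, $V$ is stationary, locally finite and nonempty, so $0<d<\infty$ almost surely. ∎
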